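\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Acc}{\mathrm{Acc}}

\begin{document}
\title{A Short Proof of the Fairness-Accuracy Tradeoff under Equalized Odds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classifier that must err at nearly equal rates on two groups cannot do much better on the easier group than on the harder one. Zhong and Tandon turned this principle into an upper bound on the accuracy of every binary classifier that satisfies approximate equalized odds. In this paper, we prove their theorem, with the same hypotheses and constants, by one chain of three inequalities. Each inequality is read off from a definition, and there is no case analysis. The first inequality alone leads to a sharper bound, valid for any finite number of labels and groups. An explicit binary example attains the sharper bound for all label and group proportions.
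\end{abstract}

\section{Introduction}
When machine learning is used to make decisions about people, the classifier is often required to treat demographic groups alike. Two common ways to formalize this are: (1) \textit{demographic parity} (see \cite{dwork}), which compares how often each group receives a positive decision, and (2) \textit{equalized odds} (EO) \cite{hardt}, which makes the same comparison separately for each true label. In practice the rates are allowed to differ by a small fairness budget. This paper concerns the accuracy that remains possible under a given EO budget.

\noindent\textit{Earlier work on the tradeoff}:
The cost of demographic parity was analyzed in \cite{menon,zhaogordon}. For exact EO, Hardt, Price and Srebro \cite{hardt} described the feasible operating points as the intersection of the groups' ROC regions, and concluded that the worst group limits performance. Zhao et al.\ \cite{zhaocond} bounded the groupwise errors of an EO classifier from above in terms of the sum of its false positive and false negative rates. Other works characterize fair Bayes-optimal classifiers \cite{zeng}, estimate the optimal tradeoff under demographic parity and equal opportunity \cite{sharma}, or bound the predictive signal that survives when demographic parity and EO both hold approximately \cite{smola}.

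The closest work is that of Zhong and Tandon \cite{zt}. Their main result \cite[Theorem~2]{zt} bounds accuracy in terms of the budget, the label and group proportions, and the total variation distance between the two classes within each group. Their proof, the only one we know of, has four branches: two ranges of the label proportion for each of the two groups. In each branch, the two class-conditional rates are expanded as mixtures over the groups, bounded in opposite directions, and then recombined.

\noindent\textbf{\textit{Main Contributions.}}
We replace all four branches by the single chain \eqref{eq:one}--\eqref{eq:three}. We write the probability of error as $\E[e(Y,Z)]$, where $e$ is the error rate for a given label and group, and replace the random group $Z$ by a fixed group inside the expectation.

Two underlying ideas are inherited. Comparison with a reference group comes from \cite{zt}, and bounding a sum of two testing errors by total variation is Le Cam's two-point argument \cite{yu}. What we add is a formulation in which each takes one line and needs no computation to connect it to the other. The proof invokes no outside result. As a by-product, we obtain a refinement for several labels and groups.

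\section{Preliminaries and Problem Statement}
Let $X$ be a random feature vector, $Y\in\{0,1\}$ its label, and $Z\in\{a,b\}$ its group. Every pair $(y,z)$ is assumed to have positive probability, as is needed for EO to be defined. A classifier is a measurable map $f$ from features to labels, and its accuracy is $\Acc(f)=\Prob(f(X)=Y)$.

\textit{Notation:}
\begin{itemize}
\item $\alpha=\Prob(Y=1)$ and $\beta=\Prob(Z=a)$.
\item $m=\min(\alpha,1-\alpha)$ is the probability of the rarer label.
\item $P_y^z$ is the law of $X$ given $Y=y$ and $Z=z$.
\end{itemize}

\noindent\textbf{Problem Statement.}
Given a budget $\epsilon\ge0$, we seek an upper bound on $\Acc(f)$ that holds for all classifiers obeying the following constraint.

\begin{definition}[Approximate Equalized Odds]\label{def:eo}
A classifier $f$ satisfies $\epsilon$-EO if
\[
|P_y^a(f=1)-P_y^b(f=1)|\le\epsilon\qquad\text{for } y=0,1.
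\]
\end{definition}

This is the condition $\Delta_{EO}\le\epsilon_{EO}$ of \cite{zt}, with $\epsilon=\epsilon_{EO}$.

\begin{definition}[Total Variation Distance]\label{def:tv}
For probability measures $P$ and $Q$, let
$d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$, where $A$ ranges over measurable sets. We abbreviate $d_z=d_{TV}(P_1^z,P_0^z)$.
\end{definition}

\section{Main Results and Discussion}
We begin with the theorem of Zhong and Tandon, explain how to read it, and prove it. We then compare the two proofs and derive the refinement.

\begin{theorem}[Zhong and Tandon]\label{thm:main}
Every classifier $f$ that satisfies $\epsilon$-EO has
\[
\Acc(f)\le\max(\alpha,1-\alpha)+\min(T_1,T_2),
\]
where
\[
T_1=m\,d_b+\beta\epsilon,\qquad T_2=m\,d_a+(1-\beta)\epsilon.
\]
\end{theorem}

\begin{remark}
The bound is easiest to read in terms of errors. Each group $z$ sets a floor of $m(1-d_z)$ on the error of an exactly fair classifier. A positive budget lowers this floor by $\epsilon$ times the share of the population outside that group.
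\end{remark}

\begin{remark}\label{rem:idea}
Imagine that everyone keeps their label $Y$ but draws new features from $P_Y^z$, as though they belonged to group $z$. By EO, the error of $f$ changes little. In this new population, the two classes are at distance exactly $d_z$. The quantity $\E[e(Y,z)]$ below is the error of $f$ on that population; in it, $Y$ has its overall law and is not conditioned on $Z=z$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The error rates of $f$ in group $z$ are $e(0,z)=P_0^z(f=1)$ and $e(1,z)=1-P_1^z(f=1)$. For either fixed $z$,
\begin{align}
1-\Acc(f)&=\E[e(Y,Z)]\nonumber\\
&\ge \E[e(Y,z)]-\epsilon\,\Prob(Z\ne z)\label{eq:one}\\
&\ge m\,[e(0,z)+e(1,z)]-\epsilon\,\Prob(Z\ne z)\label{eq:two}\\
&\ge m\,(1-d_z)-\epsilon\,\Prob(Z\ne z).\label{eq:three}
\end{align}
Here \eqref{eq:one} holds because replacing $Z$ by $z$ changes $e(Y,Z)$ by at most $\epsilon$ (Definition~\ref{def:eo}), and not at all when $Z=z$. Step \eqref{eq:two} holds because $e\ge0$ and each label has probability at least $m$. Step \eqref{eq:three} is $P_1^z(f=1)-P_0^z(f=1)\le d_z$ (Definition~\ref{def:tv}). Since $1-m=\max(\alpha,1-\alpha)$, the choices $z=b$ and $z=a$ give the bounds with $T_1$ and $T_2$.
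\end{proof}

\noindent\textbf{\textit{Comparison with the Original Proof.}}
Two parts of the argument in \cite{zt} are no longer needed.

(1) \textit{The mixture computation.} The original proof introduces $\eta=\Prob(Z=a\mid Y=1)$ and $\gamma=\Prob(Z=a\mid Y=0)$. It expands two conditional rates with these weights, bounds one from above and the other from below, substitutes both, and recovers the slope from $\alpha\eta+(1-\alpha)\gamma=\beta$. The outcome is equivalent to \eqref{eq:one} with $z=b$. Above, the comparison is made pointwise, before any averaging. It has the same direction for both labels, and the slope appears at once as the probability that $Z$ was changed.

(2) \textit{The cases $\alpha\le1/2$ and $\alpha>1/2$.} The original proof writes accuracy as a constant plus a weighted difference of two rates. Because the weights have opposite signs, it uses a different expression for each range of $\alpha$. The error is a sum of nonnegative terms, so \eqref{eq:two} can lower both weights to $m$ without asking which is smaller.

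\noindent\textbf{\textit{A Sharper Bound.}}
Step \eqref{eq:one} does not depend on the number of labels or groups, and we can stop the chain there. Let $Y$ and $Z$ now take finitely many values, with every pair having positive probability. Put $\pi_y=\Prob(Y=y)$ and $e(y,z)=P_y^z(f\ne y)$. Let $p_y^z$ be the density of $P_y^z$ with respect to a common measure $\mu$, for example $\mu=\sum_{y,z}P_y^z$.

\begin{theorem}\label{thm:sharp}
If $|e(y,z)-e(y,z')|\le\epsilon$ for all $y,z,z'$, then
\[
\Acc(f)\le\min_z\big\{B_z+\epsilon\,\Prob(Z\ne z)\big\},
\]
where $B_z=\int\max_y\pi_y\,p_y^z(x)\,d\mu(x)$.
\end{theorem}

\begin{remark}
The number $B_z$ is the Bayes accuracy of the population in Remark~\ref{rem:idea}. With two labels and two groups, the hypothesis is exactly $\epsilon$-EO, and
\begin{align*}
1-B_z&=\int\min(\pi_0p_0^z,\pi_1p_1^z)\,d\mu\\
&\ge m\int\min(p_0^z,p_1^z)\,d\mu=m(1-d_z).
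\end{align*}
Hence Theorem~\ref{thm:sharp} is never weaker than Theorem~\ref{thm:main}. This binary case is not stated in \cite{zt}, but it could also be deduced from their counterpart of \eqref{eq:one}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Fix $z$. Inequality \eqref{eq:one} holds for the same reason as before, so
\begin{align*}
\Acc(f)-\epsilon\,\Prob(Z\ne z)&\le1-\E[e(Y,z)]\\
&=\sum_y\int_{\{f=y\}}\pi_y\,p_y^z\,d\mu\le B_z.
\end{align*}
The last step uses that the sets $\{f=y\}$ partition the feature space.
\end{proof}

\section{Example}
We test both bounds on a binary model whose optimal tradeoff can be found exactly. For experiments on real datasets, see \cite{zt}.

Take any joint law of $(Y,Z)$ with four positive entries, and let $0<q\le m$ and $0\le\epsilon\le q$. The features are $X=(Z,S,U)$. In group $a$, the bit $S$ equals $Y$. In group $b$, it equals $Y$ flipped independently with probability $q$. The variable $U$ is uniform on $[0,1]$ and independent of $(Y,Z,S)$. Thus $d_a=1$ and $d_b=1-2q$. Since $q\le m$,
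\begin{align*}
B_b&=\max\{\alpha(1-q),(1-\alpha)q\}\\
&\quad+\max\{\alpha q,(1-\alpha)(1-q)\}=1-q.
\end{align*}

Let $f$ output $1-S$ when $Z=a$ and $U<q-\epsilon$, and output $S$ otherwise. For both labels, $e(y,a)=q-\epsilon$ and $e(y,b)=q$. Therefore $f$ satisfies $\epsilon$-EO, and
\[
\Acc(f)=1-q+\beta\epsilon=B_b+\epsilon\,\Prob(Z\ne b).
\]
So $f$ attains the bound of Theorem~\ref{thm:sharp} and is an optimal $\epsilon$-EO classifier, whatever the values of $\alpha,\beta\in(0,1)$.

In the same model, Theorem~\ref{thm:main} gives
\[
\min\{1-2mq+\beta\epsilon,\ 1+(1-\beta)\epsilon\}.
\]
This equals the optimum when $\alpha=1/2$ and exceeds it otherwise. For instance, with $\alpha=0.25$, $\beta=0.5$, $q=0.2$ and $\epsilon=0.05$, Theorem~\ref{thm:main} gives $0.925$, while Theorem~\ref{thm:sharp} gives the exact value $0.825$.

\section{Conclusion}
The accuracy bound of Zhong and Tandon follows from three facts: changing the group moves an error rate by at most $\epsilon$, each label has probability at least $m$, and the two error rates in group $z$ sum to at least $1-d_z$. Keeping only the first gives a sharper bound for any finite sets of labels and groups. Both bounds look at one reference group at a time. A natural next step is to find an equally short argument that uses several groups together, which could improve the bounds when their ROC curves cross.

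\end{document}
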